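# Distribution-free genewise tests at extreme significance levels in the two-way nonparametric model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-way nonparametric model for microarray data, each of $N$ genes has its own effect, the error scale is a function of intensity, and the number $I$ of replications is fixed. An estimated variance function turns the genewise $t$-test into a $z$-test, but that test relies on normality far into the tails. We remove this assumption. For independent errors of a common unknown shape, and given a bound on the local variation of the scale, we construct $p$-values that are valid in finite samples for every error law with median zero and for arbitrary gene effects. Suppose further that the scale is Hölder continuous, the intensities are well spread, and the error density has regular Weibull-type tails lighter than exponential. Then the same $p$-values asymptotically attain the power of the Neyman–Pearson test that knows the error law, the scale and the alternative. For a gene whose replications have equal variances, this holds at vanishing levels down to $N^{-\kappa}$ for every $\kappa<I$, provided that $I\ge2$ and all but $N^{o(1)}$ effects are bounded. The exponent $I$ is exact. For arbitrary effects and $I\ge3$ we obtain an explicit smaller exponent. It equals $I-1$ for normal errors, for which no method can exceed $I-1/2$. The main tool is a large-deviation stability theorem of Kotlarski type.

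## 1. Introduction

Selecting differentially expressed genes requires very small significance levels, while each gene supplies very few observations. Fan, Feng and Niu (2010) addressed this conflict through the two-way nonparametric model

$$Y_{gi}=\alpha_g+\sigma(X_{gi})\epsilon_{gi},\qquad g=1,\ldots,N,\quad i=1,\ldots,I, \tag{1}$$

which extends the problem of Neyman and Scott (1948). Here $Y_{gi}$ is a log-ratio, $X_{gi}$ is a log-intensity and $\alpha_g$ is the gene effect. They showed that $\sigma(\cdot)$ can be estimated in spite of the $N$ nuisance parameters, and used the estimate to replace the $t$-test by a $z$-test.

The gain is large. Their gene selection example has $N=19{,}802$ and $I=5$. At the Bonferroni level $0.05/N$, the two-sided critical value is about 39 for the $t$-test and about 4.7 for the $z$-test. The second number, however, is a quantile of order $10^{-6}$ of an average of five errors. A variance does not determine such a quantile, and no central limit theorem applies. A sign-flip test avoids normality but cannot give a two-sided $p$-value below $1/16$. This raises two questions. Can the power of the $z$-test be retained by a test that is valid for every error law? If so, down to what significance level?

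Fan, Hall and Yao (2007) studied calibration when each gene has its own error law. They require $\log N=o(I^{1/3})$ for normal or Student calibration and $\log N=o(I^{1/2})$ for the bootstrap; see also Kosorok and Ma (2007). For fixed $I$ they consider pooling statistics across genes. The error bound at level $a$ then contains the term $(a/N)^{1/2}$, which exceeds $a$ once $a<1/N$.

Other methods for fixed $I$ restrict the error law. Moderated $t$-tests and their nonparametric versions assume normality [Smyth (2004), Ignatiadis and Sen (2025), Nandy, Ling and Ignatiadis (2026)]. Ignatiadis and Ma (2025) learn a symmetric error shape within a partially Bayes analysis, with asymptotic calibration. Tian, Zhao and Sun (2025) and Ignatiadis and Roquain (2026) control the false discovery rate in finite samples under symmetry. These methods allow variances that are not functions of intensity, which we do not. They do not provide genewise $p$-values that remain valid below $1/N$ under an arbitrary skewed law.

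The error law is identified from replications under mild conditions [Kotlarski (1967)], and it can be estimated by deconvolution [Li and Vuong (1998), Hall and Yao (2003)]. Luo (2026) obtains identification by conditioning on a large gap between measurements, an idea related to the localization used below. For normal-like errors, however, the usual deconvolution bounds on the absolute error are logarithmic in $N$. They say nothing about probabilities of order $N^{-\kappa}$.

We answer the two questions for independent replications, which is the across-array setting used for gene selection. Our $p$-values are valid in finite samples for every error law with median zero, given a bound on the local variation of $\sigma$. They asymptotically attain the Neyman–Pearson power envelope when the log-density has concave tails of order $-|x|^p$ with $p>1$, the function $\sigma$ is Hölder continuous, and the intensities are well spread. The table gives the range of levels $N^{-\kappa}$ when $\sigma$ is constant.

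| Gene effects | Replications | Errors | Oracle power attained | Oracle power impossible |
|---|---|---|---|---|
| All but $N^{o(1)}$ bounded | $I\ge2$ | Tails as above | $0<\kappa<I$ | $\kappa>I$ |
| Arbitrary | $I\ge3$ | Normal | $0<\kappa<I-1$ | $\kappa>I-1/2$ |
| Arbitrary | $I=2$ | Normal | — | $\kappa>0$ |

The positive results also cover sparse large effects, nonnormal errors with arbitrary effects, and nonconstant $\sigma$, with explicit exponents.

Levels far below $1/N$ are within reach for the following reason. A null gene resembles a strongly expressed one only if all $I$ of its errors are large. Level $N^{-\kappa}$ therefore involves the error law only near its $N^{-\kappa/I}$ quantile. The difficulty is that no error is observed, and that validity requires us to guard against every law compatible with the data, however irregular. We prove that no such law has an extreme quantile, in the relevant range, that exceeds the true one by more than $o(1)$.

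Section 2 constructs the tests and gives their properties. Section 3 establishes the limits that apply to all tests. Section 4 treats gene selection, and Section 5 is a summary. The proofs are in the Appendix.

## 2. Distribution-free genewise tests

### 2.1. Tail envelopes

We condition on the intensities, which are scaled to lie in $[0,1]$, and treat the effects as fixed. The errors in (1) are i.i.d. with law $F$. We assume that $F$ has median zero, meaning that $F(-\infty,0]\ge1/2$ and $F[0,\infty)\ge1/2$. Throughout, $I\ge2$, $N\ge3$ and $L=\log N$.

Partition $[0,1]$ into bins, and let $\eta$ be a known number such that

$$|\log\sigma(x)-\log\sigma(x')|\le\eta\quad\text{whenever $x$ and $x'$ lie in the same bin.} \tag{2}$$

For $y\in\mathbb R^I$, define

$$S_1(y)=y_1,\qquad S_2(y)=\frac1I\sum_{i=1}^Iy_i,\qquad S_3(y)=y_1-\frac1{I-1}\sum_{i=2}^Iy_i .$$

Let $n_B$ be the number of genes whose $I$ intensities all lie in the bin $B$. Let $\hat H_{Bj}$ be the empirical law of $S_j(Y_{g1},\ldots,Y_{gI})$ over these genes.

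Consider a candidate error law $G$ and a law $\Pi$ on $\mathbb R\times[e^{-\eta},1]^I$. Take $U_1,\ldots,U_I$ i.i.d. from $G$ and, independently, $(A,s_1,\ldots,s_I)$ from $\Pi$. Write $H_j(G,\Pi)$ for the law of $S_j(A+s_1U_1,\ldots,A+s_IU_I)$. We compare laws by the tail-sensitive distance

$$d(H,H')=\sup_D\big|H(D)^{1/2}-H'(D)^{1/2}\big|,$$

where $D$ runs over all half-lines. With $r_B=(L+1)/\sqrt{n_B}$, put

$$\mathcal C_B=\Big\{G\text{ with median zero}:\ \max_{j\le3}d\big(H_j(G,\Pi),\hat H_{Bj}\big)\le r_B\text{ for some }\Pi\Big\}.$$

If $n_B=0$ or this set is empty, let $\mathcal C_B$ contain all laws with median zero. The tail envelopes are

$$\hat T_B^+(y)=\sup_{G\in\mathcal C_B}G[y,\infty)\quad(y>0),\qquad \hat T_B^-(y)=\sup_{G\in\mathcal C_B}G(-\infty,y]\quad(y<0),$$

and each equals 1 for the remaining values of $y$. They are universally measurable, because the constraint is a Borel condition on the data and $(G,\Pi)$.

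### 2.2. Genewise $p$-values

Let $B(g,i)$ be the bin containing $X_{gi}$, and let $\Gamma_I(z)=e^{-z}\sum_{l<I}z^l/l!$, with $\Gamma_I(\infty)=0$. To test $\alpha_g=\theta$, we combine the replications by Fisher's rule:

$$P_g^\pm(\theta)=\Gamma_I\Big(-\sum_{i=1}^I\log\hat T^\pm_{B(g,i)}(Y_{gi}-\theta)\Big).$$

The two-sided $p$-value is

$$P_g(\theta)=\min\big\{1,\ 2P_g^+(\theta)+\omega_N,\ 2P_g^-(\theta)+\omega_N\big\},\qquad\omega_N=24N^{1-\log N}.$$

We write $P_g=P_g(0)$. Maximizing over a confidence set and adding its error probability is the device of Berger and Boos (1994). Fisher's rule is suggested by its Bahadur optimality [Littell and Folks (1971)].

**Theorem 1.** *Assume (1) and (2), with i.i.d. errors of median zero. For every $N$, every design, all gene effects and every $a\in(0,1)$,*

$$\mathrm P\{P_g(\alpha_g)\le a\}\le a,\qquad g=1,\ldots,N.$$

No symmetry, density or moment is required.

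### 2.3. Asymptotic properties

Now let $N\to\infty$ with $I$ fixed. The regularity conditions in the Appendix ask that $\sigma$ be positive and Hölder continuous and that every bin hold $N^{1-o(1)}$ genes. They also ask that $F$ have a positive continuous density $f$, log-concave in both tails, with

$$-\log f(\pm x)\sim c_\pm x^p\quad(x\to\infty),\qquad p>1,\quad c_\pm>0. \tag{3}$$

After centering, this covers every finite normal mixture, the skew-normal laws and the exponential power laws with $p>1$. The procedure does not use $p$ or $c_\pm$.

We consider two regimes for the effects, each with its own exponent $\gamma_*$.

**(a) Mostly bounded effects.** Here $I\ge2$, and at most $m_N$ of the $|\alpha_g|$ exceed a constant $C_0$, where $m_N\le N^{1-\beta+o(1)}$ and $0<\beta\le1$. Set $\gamma_*=\beta$.

**(b) Arbitrary effects.** Here $I\ge3$ and the $\alpha_g$ are unrestricted. Set

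$$\gamma_*=\bigg[1+\Big\{\frac{\max(c_+/c_-,\,c_-/c_+)}{I-1}\Big\}^{1/(p-1)}\bigg]^{-1}. \tag{4}$$

For normal errors, (4) equals $(I-1)/I$. Neither regime requires any gene to be null, and the procedure does not need to know which regime holds.

**Theorem 2.** *Assume the regularity conditions and either (a) or (b). Fix $0<\gamma<\gamma_*$ and $\delta>0$. There is $N_0$ such that, for $N\ge N_0$ and all effects in the regime, the following holds with probability at least $1-\omega_N$:*

$$\hat T_B^+(y+\delta)\le\mathrm P\{\sigma(x)\epsilon\ge y\}\le\hat T_B^+(y)$$

*for all bins $B$, all $x\in B$ and all $y>0$ for which the middle term is at least $N^{-\gamma}$. The reflected statement holds for $\hat T_B^-$.*

Thus the envelope recovers quantiles of size $(\log N)^{1/p}$ with an additive error that tends to zero. A vanishing relative error would not suffice for the next theorem, since power changes over effect sizes of order one.

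Define weights and an effective number of replications by

$$w_{gi}=\frac{\sigma(X_{gi})^{-p}}{\sum_{j}\sigma(X_{gj})^{-p}},\qquad I_g=\frac1{\max_iw_{gi}}.$$

We have $I_g=I$ when the replications of gene $g$ have equal variances. Let $\pi_g^*(\theta,a)$ be the power of the most powerful level-$a$ test of $\alpha_g=0$ against $\alpha_g=\theta$, when $F$, $\sigma$ and all other effects are known.

**Theorem 3.** *Assume the regularity conditions and either (a) or (b). Fix $0<\gamma<\gamma_*$ and any sequence $a_N\to0$. Then*

$$\mathrm P_{\alpha_g=\theta}(P_g\le a)-\pi_g^*(\theta,a)\longrightarrow0,$$

*uniformly over genes $g$, alternatives $\theta\ne0$, levels $N^{-\gamma I_g}\le a\le a_N$, and effects of the other genes in the regime.*

**Remark 1.** For standard normal errors,

$$\pi_g^*(\theta,a)=\Phi\Big(|\theta|\Big\{\sum_i\sigma^{-2}(X_{gi})\Big\}^{1/2}-\Phi^{-1}(1-a)\Big),$$

the power of the one-sided weighted $z$-test with known variances. At the levels in Theorem 3, protection against every other error law therefore costs no power asymptotically.

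**Remark 2.** The tests remain informative outside (3). For every $F$ with median zero and arbitrary effects, the argument for (10) in the Appendix shows that, under (2) and with probability at least $1-\omega_N$,

$$\hat T_B^+(y)\le2^I\big[I\,\mathrm P\{\sigma_B|\epsilon|\ge e^{-\eta}y/2\}+4r_B^2\big],\qquad y>0,$$

for all bins with $n_B>0$, where $\sigma_B=\sup_B\sigma$. We make no optimality claim for heavy tails.

## 3. Limits of calibration and comparisons

For lower bounds we may take $\sigma\equiv1$ to be known. A test of $\alpha_1=0$ is called *distribution-free at level $a$* if its null rejection probability is at most $a$ for every $F$ with median zero and all $\alpha_2,\ldots,\alpha_N$. It may use the data from all genes.

**Theorem 4.** *Let $\sigma\equiv1$.*

*(i) A distribution-free test at level $a$ has power at most $(2eN)^Ia$, for every $F$ with median zero and all effects.*

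*(ii) Suppose that $I\ge3$ and $\kappa>I-1/2$, or that $I=2$ and $\kappa>0$. There is $c>0$ with the following property. For every sequence of distribution-free tests at level $N^{-\kappa}$, there are effects $\alpha_2,\ldots,\alpha_N$, depending on $N$, such that the power under standard normal errors at*

$$\alpha_1=(1+c)(2\kappa L/I)^{1/2}$$

*tends to 0. The power of the $z$-test at the same level and alternative tends to 1.*

Part (i) and Theorem 3 with $\beta=1$ give a sharp transition. Under the conditions of that theorem, oracle power is attained at level $N^{-\kappa}$ for every $\kappa<I$. For $\kappa>I$, the power of every distribution-free test tends to zero, however large the effect.

Part (ii) measures the price of unrestricted nuisance parameters under normal errors. For $I\ge3$, they cost between one half and one unit in the exponent. For $I=2$, they rule out oracle power at every polynomial level. The least favorable effects are very widely dispersed, so there is no conflict with regime (a).

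For comparison, under normal errors the $t$-test at level $N^{-\kappa}$ needs effects of order $N^{\kappa/(I-1)}$. Within the range of Theorem 3, our test needs only $\{1+o(1)\}(2\kappa\log N/I)^{1/2}$.

## 4. Application to gene selection

Fix $a_0\in(0,1)$ and select the genes with $P_g\le a_0/N$. Under the assumptions of Theorem 1, the familywise error rate is at most $a_0$. The sets $\{\theta:P_g(\theta)>a_0/N\}$ are intervals, because $P_g^\pm$ are monotone in $\theta$. They cover all $N$ effects simultaneously with probability at least $1-a_0$.

Suppose also that the conditions of Theorem 3 hold and that

$$\liminf_{N\to\infty}\ \gamma_*\min_gI_g>1. \tag{5}$$

Then each nonnull gene is selected with probability $\pi_g^*(\alpha_g,a_0/N)+o(1)$, uniformly in $g$. Condition (5) holds in each of the following cases.

1. There are two replications with equal variances, and regime (a) holds with $\beta>1/2$.
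2. There are at least three replications with equal variances, the effects are arbitrary, and $c_+=c_-$. This includes all finite normal mixtures, however skewed.
3. There are at least three replications, the effects are arbitrary, the errors are normal, and $\max\sigma^2/\min\sigma^2<(I-1)^2$.

In the second case, (4) gives $\gamma_*>1/2$. In the third, $I_g\ge1+(I-1)\min\sigma^2/\max\sigma^2>I/(I-1)$.

## 5. Summary

Pooling genes of similar intensity determines more than the variance function. For independent errors with tails as in (3), it determines extreme error quantiles accurately enough to reproduce the Neyman–Pearson power, while the tests remain valid for every law with median zero. With constant scale and bounded effects, the exact limit on the exponent of the significance level is $I$.

Some questions remain. For arbitrary effects, normal errors and $I\ge3$, we locate the critical exponent only in $[I-1,I-1/2]$. The envelopes are defined by an infinite-dimensional optimization, and we give neither an efficient algorithm nor a numerical study. The tuning constants were chosen for the proofs. Correlated within-array replications are not covered.

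## Appendix

Theorems 2 and 3 use the following regularity conditions.

1. The function $\sigma$ is fixed, positive and Hölder continuous on $[0,1]$, with any exponent. There are $\lceil e^{\sqrt L}\rceil$ bins of equal length, and $\eta=L^{-2}$.
2. $\min_Bn_B=N^{1-o(1)}$.
3. The law $F$ is fixed and has median zero and a positive continuous density $f=e^{-V}$ satisfying (3). For some $x_0>0$, $V$ is convex on $(-\infty,-x_0]$ and on $[x_0,\infty)$.

Condition 1 implies (2) for large $N$. Condition 2 holds almost surely if the intensities are i.i.d. with a density bounded away from zero, since each $n_B$ is then binomial with mean at least a constant times $Ne^{-I\sqrt L}$. It also holds if the replications of each gene share one intensity drawn from such a density.

**Proof of Theorem 1.** Let $F_B$ be the law of $\sigma_B\epsilon$. Let $\Pi_B$ be the empirical law of $(\alpha_g,\sigma(X_{g1})/\sigma_B,\ldots,\sigma(X_{gI})/\sigma_B)$ over the $n=n_B$ genes of a nonempty bin. Then $H=H_j(F_B,\Pi_B)$ is the expectation of $\hat H=\hat H_{Bj}$.

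By Theorem 1 of Hoeffding (1963), an average of $n$ independent indicators with mean $\mu$ is at least $v>\mu$, or at most $v<\mu$, with probability at most $e^{-n\mathrm{KL}(v,\mu)}$. The Bernoulli divergence satisfies $\mathrm{KL}(v,\mu)\ge(\sqrt v-\sqrt\mu)^2$. Hence, for each set $D$,

$$\mathrm P\big\{|\hat H(D)^{1/2}-H(D)^{1/2}|>L/\sqrt n\big\}\le2e^{-L^2}.$$

Apply this to the fewer than $4n$ open and closed half-lines that end at the $l/n$ quantiles of $H$, $0<l<n$, and adjoin $\varnothing$ and $\mathbb R$. Every half-line lies between two nested members of this family whose $H$-probabilities differ by at most $1/n$. Since $\sum_Bn_B\le N$, the event

$$\mathcal E=\big\{d\big(\hat H_{Bj},H_j(F_B,\Pi_B)\big)\le r_B\text{ for all $j$ and all nonempty $B$}\big\}$$

has probability at least $1-24Ne^{-L^2}=1-\omega_N$.

On $\mathcal E$ we have $F_B\in\mathcal C_B$ for every $B$, and so

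$$\hat T_B^+(y)\ge\mathrm P\{\sigma(x)\epsilon\ge y\}\qquad(x\in B,\ y\in\mathbb R). \tag{6}$$

The true tail functions, evaluated at $Y_{gi}-\alpha_g$, are independent and stochastically at least uniform. Their Fisher combination is therefore a valid $p$-value, and $P_g^+(\alpha_g)$ is at least this value on $\mathcal E$. The same holds for $P_g^-(\alpha_g)$. For $a\ge\omega_N$, it follows that

$$\mathrm P\{P_g(\alpha_g)\le a\}\le\omega_N+2\cdot\frac{a-\omega_N}2=a.$$

For $a<\omega_N$ the probability is zero. $\square$

The proof of Theorem 2 uses three lemmas. The first shows that a rare value of a sum can arise in only one way if the rate function of the sum is strictly convex up to a given level. No convexity is assumed for the summands.

Let $J:\mathbb R\to[0,\infty]$ satisfy $J(0)=0$. A *branch* of $J$ is a continuous nondecreasing function $\xi$ on an open interval containing 0, with $\xi(0)=0$ and $J\circ\xi$ finite, that has the following property. For each compact subinterval $\mathcal K$ there is $\zeta>0$ such that

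$$J(y)>J(\xi(\tau))+\tau\{y-\xi(\tau)\}\qquad\text{for }\tau\in\mathcal K,\quad0<|y-\xi(\tau)|\le\zeta. \tag{7}$$

Two branches $\xi,\tilde\xi$ of the same $J$ agree on their common domain. Indeed, adding their two inequalities (7) excludes $0<|\xi(\tau)-\tilde\xi(\tau)|\le\zeta$, and the difference is continuous and vanishes at 0. Applying (7) in both directions along a fine partition of the interval between 0 and $\tau$ also gives

$$J(\xi(\tau))=\int_0^\tau s\,d\xi(s). \tag{8}$$

Below, a coefficient with subscript $\pm$ takes its value according to the sign of the argument.

**Lemma 1.** *Let $J_1,\ldots,J_n:\mathbb R\to[0,\infty]$ be lower semicontinuous, zero at 0 and infinite outside a compact set. Let $b_j\ne0$, $u>0$ and $Q(w)=Q_\pm|w|^p$, with $Q_\pm>0$ and $p>1$. Suppose that*

$$R(w)=\min\Big\{\sum_jJ_j(z_j):\sum_jb_jz_j=w\Big\}$$

*satisfies $\min(R,u)=\min(Q,u)$. Put $\mathcal W=\{Q<u\}$ and $\mathcal T=Q'(\mathcal W)$.*

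*Then for each $w\in\mathcal W$ the minimizer is unique. It has the form $z_j=\xi_j(b_j\tau)$, where $\tau=Q'(w)$ and $\xi_j$ is a branch of $J_j$ on $b_j\mathcal T$. If $b_j>0$ and $w\ge0$, then $J_j(y)\ge J_j(z_j)$ for all $y\ge z_j$.*

**Proof.** Replacing $J_j(z)$ by $J_j(z/b_j)$, we may take all $b_j=1$. Fix $j$. If $z$ is a minimizer at $w\in\mathcal W$, call $(x,y)=(z_j,w-z_j)$ a *split* of $w$.

Let $(x,y)$ and $(x',y')$ be splits of $w$ and $w'$. Exchanging the $j$th coordinates of the two minimizers gives

$$R(x+y')+R(x'+y)\le Q(x+y)+Q(x'+y').$$

If both cross sums $x+y'$ and $x'+y$ lie in $\mathcal W$, we may replace $R$ by $Q$. Strict convexity then forces $(x-x')(y-y')\ge0$. This is the usual exchange argument for monotone couplings. It remains to keep the cross sums inside $\mathcal W$.

Fix $\bar w>0$ and $h>0$ with $\bar w+h\in\mathcal W$. Call $v\in[0,\bar w]$ *good* if it has a unique split, and this split is coordinatewise at most every split of every $w\in[v,\bar w]$.

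The point 0 is good. To see this, take a split $(x,y)$ of $w\in[0,\bar w]$. Setting coordinates to zero shows that $R(x)$ and $R(y)$ are at most $Q(w)<u$. Thus $Q(x),Q(y)\le Q(w)$, so $x,y\le w$ and therefore $x,y\ge0$.

Now let $v$ be good and $v\le v'\le\min(v+h,\bar w)$. Take splits of $v'$ and of some $w\in[v',\bar w]$. Both dominate the split of $v$, so both cross sums are at least $v$. Their total is $w+v'$, so each is at most $w+v'-v\le\bar w+h$. The exchange argument applies and shows that the two splits are ordered. The case $w=v'$ gives uniqueness, and so $v'$ is good.

By induction all points of $[0,\bar w]$ are good. Negative values are treated by reflection. Hence $z_j(w)$ is unique, and both $z_j(w)$ and $w-z_j(w)$ are nondecreasing. In particular, $z_j$ is continuous.

Finally, changing only the $j$th coordinate gives

$$J_j(y)-J_j(z_j)\ge R(w+y-z_j)-Q(w).$$

For small $|y-z_j|>0$, locally uniformly in $w$, the right side equals $Q(w+y-z_j)-Q(w)$, which exceeds $\tau(y-z_j)$. This proves (7). The right side is nonnegative when $w\ge0$ and $y\ge z_j$, which proves the last assertion. $\square$

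We say that a sequence of random vectors has *rate* $J$ if it satisfies the large deviation principle with speed $L$ and lower semicontinuous rate function $J$. We use the following standard facts [Dembo and Zeitouni (1998), Sections 2.3 and 4.1–4.3].

- Every uniformly bounded sequence has a subsequence that has a rate.
- For independent uniformly bounded sequences, the rates add. The rate of a continuous image is the minimum over preimages. Perturbations that tend to zero uniformly do not change these rates.
- If $Z$ is uniformly bounded with rate $J$, the set $D$ is closed and $\phi$ is continuous, then $\limsup L^{-1}\log\mathrm E[N^{\phi(Z)};Z\in D]\le\sup_D(\phi-J)$ (Varadhan's bound).
- If $L^{-1}\log\mathrm EN^{\tau Z}$ converges for all real $\tau$ to a finite differentiable function, then $Z$ has the Legendre transform of that function as its rate (Gärtner–Ellis theorem).

Put $\Lambda=L^{1/p}$ and $q=p/(p-1)$. Call two sequences of random variables $S$ and $S^*$ *$u$-close* if there are variables $S'$, $S''$ and constants $\Delta_N=o(\Lambda/L)$ such that

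$$|S'-S|\le\Delta_N,\qquad|S''-S^*|\le\Delta_N,\qquad d(\text{law of }S',\text{ law of }S'')\le N^{-u/2+o(1)}.$$

**Lemma 2.** *Let $Z_1,\ldots,Z_n$ be independent tight sequences such that $Z_j/\Lambda$ is uniformly bounded and has rate $J_j$. Let $b_j\ne0$, and suppose that $S=\sum_jb_jZ_j$ is $u$-close to a sequence $S^*$ with*

$$L^{-1}\log\mathrm E\exp(\tau LS^*/\Lambda)\to\lambda(\tau)=\lambda_\pm|\tau|^q\quad(\tau\in\mathbb R),\qquad\lambda_\pm>0.$$

*Then Lemma 1 applies with $Q$ the Legendre transform of $\lambda$. Here $\mathcal T=\{(q-1)\lambda<u\}$, and $\sum_jb_j\xi_j(b_j\tau)=\lambda'(\tau)$ on $\mathcal T$. Moreover, for each compact $\mathcal K\subset\mathcal T$ and every sufficiently small $\zeta>0$,*

$$\prod_j\mathrm E\big[e^{b_jtZ_j};\,|Z_j/\Lambda-\xi_j(b_j\tau)|\le\zeta\big]=\{1+o(1)\}\,\mathrm Ee^{tS^*}, \tag{9}$$

*uniformly in $\tau\in\mathcal K$, where $t=\tau L/\Lambda$.*

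**Proof.** Tightness gives $J_j(0)=0$. The sequence $S''/\Lambda$ has rate $Q$, and $S'/\Lambda$ has rate $R$. For $w>0$, closeness shows that $\mathrm P(S'/\Lambda\ge w)$ equals $N^{-Q(w)+o(1)}$ if $Q(w)<u$, and is at most $N^{-u+o(1)}$ otherwise.

The large deviation lower bound and the continuity of $Q$ give $R\ge\min(Q,u)$ on $(0,\infty)$. If $Q(w)<u$, the upper bound gives $\min_{w'\ge w}R(w')\le Q(w)$. Since $Q$ is strictly increasing there, $R(w)=Q(w)$. The negative side is the same, so Lemma 1 applies. The stated identities follow because $\lambda'$ is the inverse of $Q'$ and $Q(\lambda'(\tau))=(q-1)\lambda(\tau)$.

Choose a compact interval $\mathcal W_1\subset\mathcal W$ whose interior contains 0 and $\lambda'(\mathcal K)$. Take $\zeta\sum_j|b_j|$ smaller than the distance from $\lambda'(\mathcal K)$ to the endpoints of $\mathcal W_1$. It suffices to prove (9) along sequences $\tau_N\to\tau$ in $\mathcal K$, with $t=\tau_NL/\Lambda$. Pointwise convergence of convex functions is locally uniform, so $\mathrm Ee^{tS^*}=N^{\lambda(\tau)+o(1)}$. Call a quantity *negligible* if it is $O(N^{\lambda(\tau)-c})$ for some $c>0$. We make three comparisons.

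First, $\mathrm E[e^{tS''};S''/\Lambda\notin\mathcal W_1]$ is negligible. If $w_+$ is the right endpoint of $\mathcal W_1$, Chernoff's bound shows that the right tail contributes at most $N^{\lambda(\tau+h)-hw_++o(1)}$. This is negligible for small $h>0$, because $\lambda'(\tau)<w_+$. The left tail is similar.

Second, the difference

$$\mathrm E[e^{tS'};S'/\Lambda\in\mathcal W_1]-\mathrm E[e^{tS''};S''/\Lambda\in\mathcal W_1]$$

is negligible. Uniformly in $w\in\mathcal W_1$, the probabilities that $S'/\Lambda$ and $S''/\Lambda$ lie beyond $w$, in the direction away from zero, differ by at most $N^{-\{u+Q(w)\}/2+o(1)}$. Integrating by parts from zero in both directions bounds the difference by

$$\max_{w\in\mathcal W_1}N^{\tau w-\{u+Q(w)\}/2+o(1)}.$$

The exponent is at most $\lambda(\tau)-\{u-\max_{\mathcal W_1}Q\}/2+o(1)$.

Third, let $\mathcal A$ be the event that $|Z_j/\Lambda-\xi_j(b_j\tau_N)|\le\zeta$ for every $j$. For large $N$, it is contained in $\{S'/\Lambda\in\mathcal W_1\}$. On the difference of these two events, $(Z_j/\Lambda)_j$ lies in the closed set

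$$D=\Big\{z:\sum_jb_jz_j\in\mathcal W_2,\ \max_j|z_j-\xi_j(b_j\tau)|\ge\zeta/2\Big\},$$

where $\mathcal W_2\subset\mathcal W$ is a slightly larger compact interval. When $w=\sum_jb_jz_j\in\mathcal W_2$,

$$\tau w-\sum_jJ_j(z_j)\le\tau w-Q(w)\le\lambda(\tau).$$

By Lemma 1, equality holds throughout only at $z_j=\xi_j(b_j\tau)$. Upper semicontinuity and compactness show that the supremum of the left side over $D$ is less than $\lambda(\tau)$. By Varadhan's bound, the contribution of the difference of the two events is negligible.

The three comparisons give $\mathrm E[e^{tS'};\mathcal A]=\{1+o(1)\}\mathrm Ee^{tS''}$. Since $t\Delta_N\to0$, we may replace $S'$ by $S$ and $S''$ by $S^*$. Independence then yields (9). $\square$

We record some consequences of condition 3. Write $\bar F(z)=F[z,\infty)$, $\psi(x)=c_\pm|x|^p$ and $K(t)=\log\mathrm Ee^{t\epsilon}$. The Legendre transform of $\psi$ is

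$$k(\tau)=q^{-1}(pc_\pm)^{-1/(p-1)}|\tau|^q,$$

and Laplace's method gives $K(\tau L/\Lambda)/L\to k(\tau)$.

By convexity, the right derivative $t=V'(z)$ satisfies $t\sim\psi'(z)$ as $z\to\infty$. For large $z$,

$$e^{-2}f(z)/t\le\bar F(z)\le f(z),\qquad e^{K(t)-tz}\le3zf(z). \tag{T}$$

The first pair of bounds holds because $V'\le2t$ on $[z,z+1/t]$ and $V'\ge1$ on $[z,\infty)$. For the last bound, split $\int e^{t(y-z)}f(y)\,dy$ at $x_0$ and $2z$. The first part is at most $e^{t(x_0-z)}\le f(z)$, since $tz\sim pV(z)$. On $[x_0,2z]$ the integrand is at most $f(z)$, by convexity. Beyond $2z$ it is at most $f(z)e^{-(y-2z)}$, since $V'(2z)\ge t+1$.

The next lemma is the stability theorem. The competing laws $G_N$ are subject to no regularity condition.

**Lemma 3.** *Let $F$ satisfy condition 3 and let $\eta=L^{-2}$. Let $G_N$ be laws with median zero such that, for some $\Pi_N$ and $\Pi_N^0$,*

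$$\max_{j\le3}d\big(H_j(G_N,\Pi_N),H_j(F,\Pi_N^0)\big)\le r_N=N^{-1/2+o(1)}.$$

*Assume either (a) $\Pi_N^0(|A|>C_0)\le N^{-\beta+o(1)}$ and $\gamma_*=\beta\in(0,1]$, or (b) $I\ge3$ and $\gamma_*$ is given by (4). Fix $0<\gamma<\gamma_*$ and $\delta>0$. Then, for all large $N$,*

$$G_N[z+\delta,\infty)\le\bar F(z)\qquad\text{whenever }z\ge0\text{ and }\bar F(z)\ge N^{-\gamma}.$$

**Proof.** It suffices to prove the conclusion along a further subsequence of any given subsequence.

*Step 1: Truncation.* If $U_1\ge x>0$ and $U_2,\ldots,U_I\le0$, then $S_3\ge e^{-\eta}x$. Under $(F,\Pi_N^0)$, we have $|S_3|\le2\max_i|\epsilon_i|$. The median condition and the bound on $d$ therefore give

$$G_N[x,\infty)\le2^I\big[I\,\mathrm P\{|\epsilon|\ge e^{-\eta}x/2\}+r_N^2\big], \tag{10}$$

and likewise for the left tail. Thus $G_N$ is tight. For a large constant $C_1$, both $|U_i|$ and $|\epsilon_i|$ exceed $C_1\Lambda$ with probability at most $N^{-1+o(1)}$.

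In case (a), the same argument with $S_1$ gives

$$\Pi_N(\pm A\ge x)\le4\,\mathrm P\{|\epsilon|\ge x-C_0\}+N^{-\beta+o(1)}.$$

Hence $A$ is tight under $\Pi_N$, and $|A|>C_1\Lambda$ with probability at most $N^{-\beta+o(1)}$.

Define $\tilde U_i$ and $\tilde A$ by replacing values outside $[-C_1\Lambda,C_1\Lambda]$ with zero. Pass to a subsequence along which $G_N$ converges weakly to some $G_\infty$ and $\tilde U_1/\Lambda$ has a rate $J$. In case (a), arrange also that $\tilde A/\Lambda$ has a rate.

When no error is truncated, dropping the factors $s_i$ changes each $S_j$ by at most $2C_1\eta\Lambda=o(\Lambda/L)$. Redefining a variable on an event of probability $\pi$ moves its law by at most $\sqrt\pi$ in the distance $d$. These two observations justify the closeness assertions in the next step.

*Step 2: The branch of $J$.* In case (a), let $A^*$ be the effect under $\Pi_N^0$, replaced by zero when its absolute value exceeds $C_0$. The sums

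$$\tilde A+\tilde U_1\qquad\text{and}\qquad\tilde A+I^{-1}\sum_i\tilde U_i$$

are $\beta$-close to $A^*+\epsilon_1$ and $A^*+I^{-1}\sum_i\epsilon_i$, respectively. Lemma 2 applies with $u=\beta$ and with the limits $k(\tau)$ and $Ik(\tau/I)$. Since $Ik(\tau/I)\le k(\tau)$, both applications cover $\mathcal T=\{(q-1)k<\beta\}$. By uniqueness of branches, they involve the same branch $\xi$ of $J$ and the same branch $\xi_A$ for $\tilde A$. Hence

$$\xi_A(\tau)+\xi(\tau)=k'(\tau),\qquad\xi_A(\tau)+\xi(\tau/I)=k'(\tau/I).$$

In this case set $\nu=I$ and $\lambda=k$.

In case (b), set $\nu=-(I-1)$ and $u=1$. The sum $\tilde U_1+\nu^{-1}\sum_{i\ge2}\tilde U_i$ is 1-close to the same combination of the $\epsilon_i$. Lemma 2 applies with $\lambda(\tau)=k(\tau)+|\nu|k(\tau/\nu)$. Convexity of $k$ gives $|\nu|\lambda(\tau/\nu)\le\lambda(\tau)$, so $\mathcal T/\nu\subset\mathcal T$. All summands have the same branch $\xi$, and

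$$\xi(\tau)-\xi(\tau/\nu)=k'(\tau)-k'(\tau/\nu).$$

In both cases $|\nu|\ge2$, and $\xi-k'$ is invariant under $\tau\mapsto\tau/\nu$. This function is continuous and vanishes at 0, so $\xi=k'$ on $\mathcal T$. In case (a) it follows that $\xi_A=0$.

By (8), $J=\psi$ on $k'(\mathcal T)$. The last assertion of Lemma 1 then gives

$$\mathrm P(\tilde U_1\ge x\Lambda)\le N^{-\psi(x)+o(1)},\qquad0\le x\in k'(\mathcal T). \tag{11}$$

By monotonicity, this is uniform on compact subsets. Also, $\psi(k'(\tau))=(q-1)k(\tau)$, and in case (b) definition (4) gives $k\ge\gamma_*\lambda$. Thus $k'(\mathcal T)\supset\{\psi<\gamma_*\}$ in both cases.

Choose $\mathcal K=\{(q-1)\lambda\le u'\}$ with $u'<u$ so close to $u$ that the interior of $k'(\mathcal K)$ contains $\{\psi\le\gamma\}$. Then $\mathcal K/\nu\subset\mathcal K$. Choose $\zeta$ small enough for Lemma 2, and so small that $k'(\mathcal K)$ contains the $\zeta$-neighborhood of $\{\psi\le\gamma\}$.

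*Step 3: The cumulant generating function.* By homogeneity, $\Lambda k'(\tau)=k'(t)$ when $t=\tau L/\Lambda$. Define

$$M_N(t)=\mathrm E\big[e^{t\tilde U_1};\,|\tilde U_1-k'(t)|\le\zeta\Lambda\big],\qquad D_N(t)=\log M_N(t)-K(t).$$

In case (b), take logarithms in (9). In case (a), first divide the two instances of (9), so that the factors for $\tilde A$ and $A^*$ cancel. Either way,

$$D_N(t)-\nu D_N(t/\nu)\to0\qquad\text{uniformly for }t\in(L/\Lambda)\mathcal K. \tag{12}$$

An exact recursion of this kind, for characteristic functions, underlies the estimator of Hall and Yao (2003).

For fixed $t$, tightness bounds each factor in (9) away from zero, and the right side of (9) is bounded. Hence $M_N(t)$ is bounded. Now fix $T>1$ and $x>0$. For $|t|\le T-1$ and large $N$, the part of $M_N(t)$ that comes from $|\tilde U_1|>x$ is at most $e^{-x}\{M_N(T)+M_N(-T)\}$. Together with weak convergence, this shows that $M_N$ converges locally uniformly to the moment generating function of $G_\infty$, which is finite everywhere.

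The limit $D$ of $D_N$ is therefore differentiable and satisfies $D(t)=\nu D(t/\nu)$. Iteration gives $D(t)=tD'(0)$, so $G_\infty$ is a translate of $F$. Zero is a median of $G_\infty$ and is the only median of $F$. Hence $G_\infty=F$ and $D=0$.

For $|t|\ge1$, iterate (12) until the argument first falls in $(-1,1)$. If this takes $l$ steps, then $|\nu|^l\le|\nu t|$, and

$$|D_N(t)|\le|\nu|^l\sup_{|s|\le1}|D_N(s)|+o(1)\sum_{j<l}|\nu|^j=o(1)|t|, \tag{13}$$

uniformly over $t\in(L/\Lambda)\mathcal K$ with $|t|\ge1$.

*Step 4: The tail bound.* Let $z_0$ be a large constant, and consider $z\ge z_0$ with $\bar F(z)\ge N^{-\gamma}$. Put $t=V'(z)$. Uniformly in such $z$, we have $\bar F(z)=N^{-\psi(z/\Lambda)+o(1)}$ and $k'(t)=z+o(\Lambda)$. For large $N$, it follows that $t\in(L/\Lambda)\mathcal K$ and

$$G_N[z+\delta,\infty)\le e^{-t(z+\delta)}M_N(t)+\mathrm P(\tilde U_1\ge z+\zeta\Lambda/2)+N^{-1+o(1)}.$$

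By (13) and (T), the first term is at most $3e^2zt\,e^{-t\delta/2}\bar F(z)$. Since $t\sim pc_+z^{p-1}$, this is at most $\bar F(z)/2$ if $z_0$ is large enough. By (11), the second term is at most $N^{-\psi(\zeta/2)+o(1)}\bar F(z)$. The third term is $o(\bar F(z))$ because $\gamma<1$.

This proves the claim for $z\ge z_0$. On $[0,z_0]$, it follows from the weak convergence of $G_N$ to $F$ and the positivity and continuity of $f$. $\square$

**Proof of Theorem 2.** Work on $\mathcal E$. The second inequality is (6).

Each $G\in\mathcal C_B$ has a mixing law $\Pi$ with $d(H_j(G,\Pi),H_j(F_B,\Pi_B))\le2r_B$ for all $j$. Divide all variables by $\sigma_B$. This leaves $d$ unchanged and turns $F_B$ into $F$. By condition 2, $2r_B\le N^{-1/2+o(1)}$. In regime (a), at most a fraction $N^{-\beta+o(1)}$ of the rescaled effects in the bin exceed $C_0/\min\sigma$ in absolute value.

Lemma 3 thus applies to any sequence of choices of effects, bins and candidate laws. Its conclusion is consequently uniform over these choices, since otherwise we could select a violating sequence. For each $\delta'>0$ and all large $N$, we obtain

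$$\hat T_B^+\big(\sigma_B(z+\delta')\big)\le\bar F(z)\qquad\text{whenever }z\ge0\text{ and }\bar F(z)\ge N^{-\gamma}.$$

Take $z=y/\sigma(x)$ and $\delta'=\delta/(2\max\sigma)$. Since $y=O(\Lambda)$ and $\eta\Lambda\to0$, we have $\sigma_B(z+\delta')\le y+\delta$ for large $N$. This gives the first inequality. All assumptions are preserved by reflection, which gives the result for the left tail. $\square$

**Proof of Theorem 3.** By reflection, take $\theta>0$. Theorem 1 shows that the power of our test is at most $\pi_g^*(\theta,a)$, so only the reverse inequality is needed. In regime (a), changing $\alpha_g$ increases $m_N$ by at most one, so Theorem 2 applies uniformly in $\theta$.

Write $\sigma_i=\sigma(X_{gi})$, $w_i=w_{gi}$, $\epsilon_i=\epsilon_{gi}$ and $\ell=\log(1/a)$. Let

$$\Psi(y)=\sum_iV(y_i/\sigma_i),\qquad Z=\sum_iw_i\sigma_i\epsilon_i .$$

Let $\theta_*$ be the largest solution of $\Psi(\theta_*,\ldots,\theta_*)=\ell$, and put $v=p\ell/\theta_*$. Then $\ell\to\infty$, $V(\theta_*/\sigma_i)\sim w_i\ell$, and $v$ is of exact order $\ell^{1-1/p}$. Since $V'(x)\sim pV(x)/x$,

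$$\Psi(y)=\ell+v\Big\{\sum_iw_i(y_i-\theta_*)+o(1)\Big\} \tag{14}$$

when the $y_i-\theta_*$ are bounded. These statements are uniform because the $\sigma_i$ lie in a compact subset of $(0,\infty)$. Fix $\delta>0$ and $C>0$, and let $\mathcal B=\{\max_i|\epsilon_i|\le C\}$.

Consider first the event $\mathcal B\cap\{\theta+Z\le\theta_*-\delta\}$. On it,

$$-C\sigma_i\le Y_{gi}\le y_i:=\theta_*-\delta-Z+\sigma_i\epsilon_i .$$

The function $V$ is continuous and eventually increases to infinity. Thus $\Psi(Y_{g1},\ldots,Y_{gI})\le\Psi(y)\le\ell-v\delta/2$ for large $N$, by (14). Since $f$ is bounded, the likelihood ratio of $\theta$ against 0 is $O(a^{-1}e^{-v\delta/2})$ on this event. The event therefore contributes $O(e^{-v\delta/2})$ to the power of any level-$a$ test, and

$$\pi_g^*(\theta,a)\le\mathrm P(\theta+Z>\theta_*-\delta)+\mathrm P(\mathcal B^c)+o(1). \tag{15}$$

Next consider $\mathcal E\cap\mathcal B\cap\{\theta+Z\ge\theta_*+2\delta\}$. On it, $Y_{gi}\ge y_i+\delta$, where now $y_i=\theta_*+\delta-Z+\sigma_i\epsilon_i$. Fix $\gamma'\in(\gamma,\gamma_*)$. Since $w_i\ell\le\gamma L$, we have

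$$\bar F(y_i/\sigma_i)=e^{-w_i\ell\{1+o(1)\}}\ge N^{-\gamma'}.$$

Theorem 2, whose conclusion holds on $\mathcal E$, and (T) give $\hat T^+_{B(g,i)}(Y_{gi})\le f(y_i/\sigma_i)$. By (14),

$$P_g^+(0)\le\Gamma_I(\ell+v\delta/2)=O\big(a\,\ell^{I-1}e^{-v\delta/2}\big)=o(a).$$

Also $\omega_N=o(a)$, because $a\ge N^{-I}$. Hence

$$\mathrm P_{\alpha_g=\theta}(P_g\le a)\ge\mathrm P(\theta+Z\ge\theta_*+2\delta)-\mathrm P(\mathcal B^c)-o(1). \tag{16}$$

The density of $Z$ is uniformly bounded. The right sides of (15) and (16) therefore differ by at most $O(\delta)+2\mathrm P(\mathcal B^c)+o(1)$. Let $N\to\infty$, and then let $\delta\to0$ and $C\to\infty$. $\square$

**Proof of Theorem 4.** (i) We use contamination, in the manner of Bahadur and Savage (1956). Let $\theta$ be the alternative, and let $F_+$ and $F_-$ be the laws of $\theta+\epsilon$ and $-(\theta+\epsilon)$. The law

$$F'=(1-N^{-1})F+(2N)^{-1}(F_++F_-)$$

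has median zero. Keep the other effects fixed. As a measure, the law of the data under $(\alpha_1=0,F')$ is at least

$$(2N)^{-I}(1-N^{-1})^{(N-1)I}\ge(2eN)^{-I}$$

times the law under $(\alpha_1=\theta,F)$. Integrating the test proves the bound.

(ii) Write $\theta=(1+c)(2\kappa L/I)^{1/2}$. The assertion about the $z$-test follows from $\Phi^{-1}(1-N^{-\kappa})\sim(2\kappa L)^{1/2}$. For the other assertion, it suffices to find $c>0$, $\rho<\kappa/I$ and laws $F_N$ with three properties:

- $F_N$ converges weakly to $\Phi$;
- $F_N$ has density at least $N^{-\rho}$ on $[\theta-2L^{1/4},\theta+2L^{1/4}]$;
- the joint laws of the within-gene differences of genes $2,\ldots,N$, under $F_N$ and under $\Phi$, are at total variation distance $o(1)$.

To see this, translate $F_N$ by its median, which is $o(1)$. This does not affect the differences. Draw $\alpha_2,\ldots,\alpha_N$ independently and uniformly from $[-C_N,C_N]$. Given the errors, the law of $Y_{g1}$ is within $\min\{1,|\epsilon_{g1}|/(2C_N)\}$ of that uniform law in total variation. If $C_N$ grows fast enough, the two laws of all the data from genes $2,\ldots,N$ are therefore at distance $o(1)$.

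On the cube $\max_i|Y_{1i}-\theta|\le L^{1/4}$, the null density of gene 1 under the translated $F_N$ is at least $N^{-I\rho}$ times its normal density under $\alpha_1=\theta$. The latter gives the cube probability tending to one. Hence

$$N^{-\kappa}\ge N^{-I\rho}\{\text{average power}-o(1)\}.$$

The average power tends to zero, and so does the power for some choice of the other effects. It remains to construct $F_N$.

*The case $\kappa>I-1/2$.* We use the second moment method for sparse mixtures [Ingster (1997)]. Put $r=1-1/I$. Since $2\kappa>I(1+r)$, we can choose $c>0$ and $\rho<\kappa/I$ with

$$2\rho-\frac{2r}{1+r}\cdot\frac{(1+c)^2\kappa}I>1. \tag{17}$$

Let $F_N$ be the mixture that gives weight $\pi=4L^{1/4}N^{-\rho}$ to the uniform law on $[\theta-2L^{1/4},\theta+2L^{1/4}]$ and the remaining weight to $\Phi$. The first two properties are immediate.

Let $\mathbb Q_0$ be the law of the differences of one gene under normal errors. Let $\mathbb Q_i$ be their law when the $i$th error is instead drawn from the uniform component. By (17), $\pi^2=o(1/N)$. The law of the differences under $F_N$ is thus within $o(1/N)$ in total variation of

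$$\mathbb Q=(1-I\pi)\mathbb Q_0+\pi\sum_i\mathbb Q_i .$$

Under normal errors, conditioning on $\epsilon_i=x$ multiplies the density of the differences by the ratio of the conditional density of $\epsilon_i$ at $x$, given the differences, to its marginal density. Two conditionally independent copies of $\epsilon_i$ are standard bivariate normal with correlation $r$. The second moment of this ratio is therefore $(1-r^2)^{-1/2}\exp\{rx^2/(1+r)\}$. By convexity and (17),

$$\chi^2(\mathbb Q,\mathbb Q_0)\le I^2\pi^2(1-r^2)^{-1/2}\exp\Big\{\frac{r(\theta+2L^{1/4})^2}{1+r}\Big\}=o(1/N).$$

Taking products over genes gives the third property.

*The case $I=2$.* We construct a skewed law whose differences are almost exactly normal. The existence of such laws reflects the merely logarithmic stability of Cramér's decomposition theorem [Maloshevskii (1968)].

Put $h=(10\sqrt L)^{-1}$ and $K_h(t)=t^2/2+ht^3/3$. Let $f_h$ be the real Schwartz function with Fourier transform $\exp(-s^2/2-\mathrm ihs^3/3)$. It integrates to one, and its convolution with its reflection is exactly the $N(0,2)$ density. For $t\ge t_1=-1/(4h)$, shifting the contour of integration gives

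$$f_h(x)=\frac{e^{K_h(t)-tx}}{2\pi}\int\exp\Big[\mathrm is\{K_h'(t)-x\}-\frac{(1+2ht)s^2}2-\frac{\mathrm ihs^3}3\Big]ds. \tag{18}$$

Here $1+2ht\ge1/2$ and $|e^{-\mathrm ihs^3/3}-1|\le h|s|^3/3$. Taking $x=K_h'(t)$, we obtain

$$f_h(t+ht^2)=\frac{\exp(-t^2/2-2ht^3/3)}{\{2\pi(1+2ht)\}^{1/2}}\{1+O(h)\}, \tag{19}$$

uniformly in $t\ge t_1$. Thus, for large $N$, $f_h$ is positive on $[x_1,\infty)$, where $x_1=K_h'(t_1)$. Using (18) with $t=t_1$,

$$\int_{-\infty}^{x_1}|f_h|\le e^{K_h(t_1)-t_1x_1}=e^{-1/(48h^2)}\le N^{-2}.$$

Let $F_N$ have density proportional to $f_h$ on $[x_1,\infty)$ and zero elsewhere. This density is within $O(N^{-2})$ of $f_h$ in $L^1$. Its characteristic function tends to $e^{-s^2/2}$, and the difference of two draws from it is within $O(N^{-2})$ of $N(0,2)$ in total variation. This gives the first and third properties.

By (19), the density at $(\tau+\tau^2/10)\sqrt L$ is $N^{-\tau^2/2-\tau^3/15+o(1)}$, locally uniformly in $\tau>0$. If $\tau+\tau^2/10=\sqrt\kappa$, then

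$$\tau^2/2+\tau^3/15<\tfrac12(\tau+\tau^2/10)^2=\kappa/2 .$$

By continuity, the second property holds for a sufficiently small $c>0$ and some $\rho<\kappa/2$. $\square$
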